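# A Signal-to-Noise Barrier for Unbiased Black-Box Variational Inference with Future Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-function gradient estimators become noisy on long sequences. The VIFLE estimator of Kim et al. (2020) reduces this noise with future likelihoods, and it was interpreted as an unbiased estimator for a looser variational bound. We ask how much noise any change of objective can remove. We consider black-box estimators, which are arbitrary functions of the importance weights, exact future likelihoods and scores of $N$ independent particles, but do not read the latent values. We test them on a linear-Gaussian model of length $T$, at a fixed distance from the mean-field optimum.

Suppose that the mean of an estimator is the gradient of some function, both for the mean-field family and for its small autoregressive perturbations. We prove that its squared signal-to-noise ratio is then $O(N\log T)$, whatever that function is. A harmonically weighted variational bound attains this rate for $N\ge2$, while VIFLE reaches $\Omega(T)$ for fixed $N$. Exceeding the barrier has a cost. Every estimator that does so, and that sums scores with coefficients computed from weights and future likelihoods, has an attracting limit cycle on a family whose ELBO is a concave quadratic. For fixed $N$, the logarithmic barrier persists under multinomial resampling at every step.

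## 1. Introduction

Variational inference for sequential models relies on score-function gradient estimators whenever the latent variables cannot be reparameterized. Such an estimator multiplies the score of each step by a learning signal that accumulates noise from later steps. Much work has tried to reduce this noise, either through better control variates or through a different objective (Mnih & Rezende, 2016; Liévin et al., 2020; Daudel et al., 2026).

Kim et al. (2020) take the second route. Starting from the importance-weighted bound (Burda et al., 2016), their VIFLE estimator replaces the future weights of a particle by their conditional expectation, the *future likelihood*. They interpret the resulting bias as a change of objective that trades tightness for variance. As future work, they propose to optimize this trade-off and to extend it to particle filters. However, the objective in their Theorem 1 is rebuilt at each parameter value with a stop-gradient operation. This leaves open whether some estimator can be as accurate as VIFLE while following the gradient of one fixed function.

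In this paper, we show that no black-box estimator can do so with a comparable number of particles. By black-box we mean that the estimator sees weights, exact future likelihoods and scores, but not the latent values or the structure of the variational family. The objective is unrestricted: it need not be a lower bound, an expectation or a divergence. On one linear-Gaussian model, with independent particles and at a fixed distance from the optimum, we obtain the following rates.

| Estimator | Mean is a gradient | Squared signal-to-noise ratio |
|---|---|---|
| Leave-one-out estimator of the ELBO, $N\ge2$ | yes | $\Theta(N)$ |
| Best black-box estimator over all objectives, $N\ge2$ | yes | $\Theta(N\log T)$ |
| VIFLE, fixed $N$ and large $T$ | no | $\Omega(T)$ |

An estimator with an objective therefore needs $\Omega(T/\log T)$ particles to match VIFLE with one. VIFLE owes its accuracy to giving up the existence of an objective, which no loosening of the bound can replace.

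The proof uses a weak coupling between time steps that an estimator can hardly detect. The coupling rotates the parameter plane, so the mean of an accurate estimator is rotated too. An inward-pointing field acquires circulation when it is rotated, and a gradient has none.

Section 2 defines the estimators, and Section 3 constructs the test model and the harmonic bound. Section 4 states the barrier, its tightness, the failures of estimators that exceed it, and extensions to resampling and to discrete latent variables. Section 5 discusses earlier work. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. State-space models and future likelihoods

Fix an observation $x=x_{1:T}$, a model $p(x,z)$, and a variational family $q_\phi(z\mid x)=\prod_tq_\phi(z_t\mid z_{1:t-1},x)$ with the same support as the posterior. Only $\phi$ is trained. The weight, future likelihood and score at step $t$ are

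$$
w_t=\frac{p(x_t,z_t\mid x_{1:t-1},z_{1:t-1})}{q_\phi(z_t\mid z_{1:t-1},x)},\qquad
\Gamma_t=p(x_{t+1:T}\mid x_{1:t},z_{1:t}),\qquad
s_t=\nabla_\phi\log q_\phi(z_t\mid z_{1:t-1},x).
$$

Future likelihoods turn each weight into a ratio of normalized conditionals:

$$
\rho_t=\frac{w_t\Gamma_t}{\Gamma_{t-1}}=\frac{p(z_t\mid z_{1:t-1},x)}{q_\phi(z_t\mid z_{1:t-1},x)},\qquad
\ell_t=\log\rho_t,\qquad M_t=\prod_{k\le t}\rho_k .
$$

The evidence lower bound is $\mathcal L_{\rm ELBO}=\log p(x)+\sum_t\mathbb E\ell_t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $H_n=\sum_{k\le n}1/k$.

### 2.2. Black-box estimators

Draw $N$ independent particles from $q_\phi$. Their *transcript* is the collection of all $w_t^{(i)}$, $\Gamma_t^{(i)}$ and $s_t^{(i)}$, including $\Gamma_0=p(x)$.

**Definition 1** (Black-box estimator)**.** *A **black-box estimator** is a measurable function $g$ of the transcript, which may depend on $N$ and $T$. It is **linear** if $g=\sum_{i,t}c_t^{(i)}s_t^{(i)}$, where the scalars $c_t^{(i)}$ are functions of the weights and future likelihoods of all particles.*

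REINFORCE (Williams, 1992), VIMCO (Mnih & Rezende, 2016), and all the estimators $g_{\rm low}+g_{\mathcal S}$ of Kim et al. (2020) with exact future likelihoods are linear. In particular, their full update $g_{\rm low}+g_{\rm VIFLE}$ is

$$
g_{\rm V}=\sum_{i=1}^N\sum_{t=1}^T\left(\log\frac{M_t^{(i)}+S^{(i)}}{M_{t-1}^{(i)}+S^{(i)}}-\frac{M_T^{(i)}}{M_T^{(i)}+S^{(i)}}\right)s_t^{(i)},
\qquad S^{(i)}=\sum_{j\ne i}M_T^{(j)}. \tag{1}
$$

Definition 1 excludes pathwise gradients and additional critics that read the latent values. Some such restriction is necessary, since an estimator that knows the model and the family can output an exact gradient.

## 3. A Test Model for Gradient Estimators

### 3.1. Model and variational family

Let $z_t=(\xi_t,a_t)\in\mathbb R^2\times\mathbb R^2$. Independently at each step, the model draws

$$
\xi_t\sim\mathcal N(0,I),\qquad a_t\sim\mathcal N(-\xi_t,2I),\qquad x_t\sim\mathcal N(a_t+\xi_t,2I).
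$$

We observe $x=0$. Under the posterior, $\xi_t$ and $a_t+\xi_t$ are independent standard Gaussians. The future likelihoods are $\Gamma_t=(8\pi)^{t-T}$.

For a fixed $2\times2$ matrix $\Lambda$, the variational family draws

$$
\xi_t\sim\mathcal N(0,I),\qquad a_t\sim\mathcal N(m_t,I),\qquad m_t=\phi+\frac1t\,\Lambda\sum_{k<t}a_k . \tag{2}
$$

The trainable parameter is $\phi\in\mathbb R^2$. The choice $\Lambda=0$ gives a mean-field family, whose ELBO is maximized at $\phi=0$.

Put $\epsilon_t=a_t-m_t$ and $y_t=m_t+\xi_t$. Then

$$
s_t=\epsilon_t,\qquad \ell_t=-y_t\cdot\epsilon_t-\tfrac12|y_t|^2,\qquad w_t=e^{\ell_t}/(8\pi). \tag{3}
$$

The transcript is thus a function of the *record* $(\epsilon_t^{(i)},y_t^{(i)})_{i,t}$, and this function depends on neither $\phi$ nor $\Lambda$.

### 3.2. Signal, noise and objectives

Let $F_\Lambda(\phi)$ be the mean of $g$ under (2), and let $\sigma_\Lambda(\phi)^2=\mathbb E|g-F_\Lambda(\phi)|^2$.

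**Definition 2** (Conservative estimator)**.** *An estimator is **conservative** if, for each $\Lambda$ in some neighborhood of zero, there is a continuously differentiable $J_\Lambda:\mathbb R^2\to\mathbb R$ with $F_\Lambda=\nabla J_\Lambda$.*

We assume no relation between the functions $J_\Lambda$. Any estimator that is unbiased for a smooth objective on the families (2) is conservative.

We measure accuracy on the mean-field family. Let $\langle\cdot\rangle_r$ denote the average over the circle $|b|=r>0$, and define

$$
\mu(r)=\big\langle-F_0(b)\cdot b/r\big\rangle_r,\qquad \sigma(r)^2=\big\langle\sigma_0(b)^2\big\rangle_r .
$$

The signal-to-noise ratio (SNR) is $|\mu(r)|/\sigma(r)$. The signal is the drift toward the optimum, so a constant estimator has none.

For a linear estimator with finite mean, this is the usual SNR. Applying an orthogonal matrix to $\phi$ and to all latent vectors preserves the weights and applies the same matrix to the scores. Hence

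$$
F_0(b)=-\mu(r)\,b/r\quad\text{and}\quad\sigma_0(b)=\sigma(r)\qquad\text{for }|b|=r. \tag{4}
$$

### 3.3. A coupling that is hard to detect

We use the quarter turn $R(v_1,v_2)=(-v_2,v_1)$ and the nilpotent matrix $K(v_1,v_2)=(0,v_1)$. For $A\in\{R,K\}$ and $b\in\mathbb R^2$, consider the path

$$
\Lambda=\eta A,\qquad\phi=(I-\eta A)b. \tag{5}
$$

Write $F^\eta(b)$ and $\sigma^\eta(b)$ for the mean and noise of $g$ along it.

The running average in (2) is close to $b$, so the changes in $\Lambda$ and $\phi$ almost cancel. The remainder at step $t$ has order $\eta/\sqrt t$. Its total Fisher information is therefore only logarithmic in $T$. Define

$$
B(r)=\sqrt{2N(H_T+r^2)} .
$$

**Lemma 1.** *Let $g$ be a black-box estimator, let $|b|=r$, and suppose that $\sigma^0(b)<\infty$.*

*(a) For $A=R$, there are $C,\eta_0>0$, depending only on $N,T,r$, such that*
$$|F^\eta(b)-F^0(b)|\le\big(|\eta|B(r)+C\eta^2\big)\,\sigma^0(b)\qquad\text{for }|\eta|\le\eta_0 .$$

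*(b) For $A=K$ and every $\eta>0$,*
$$|F^\eta(b)-F^0(b)|\le\eta B(r)\sup_{0\le\eta'\le\eta}\sigma^{\eta'}(b).$$

### 3.4. The harmonic bound

The same logarithm suggests an objective. Define

$$
\mathcal L_{\rm H}(\phi)=\log p(x)+\sum_{t=1}^T\frac1t\,\mathbb E\ell_t .
$$

Each $-\mathbb E\ell_t$ is an expected one-step KL divergence. Hence $\mathcal L_{\rm ELBO}\le\mathcal L_{\rm H}\le\log p(x)$ in every model, with equality on the right exactly when $q_\phi$ is the posterior. The future likelihoods are what make this reweighting valid, because they normalize each step separately.

For $N\ge2$, we estimate its gradient by sample covariances:

$$
g_{\rm H}=\sum_{t=1}^T\frac1t\sum_{k\le t}C_{kt},\qquad
C_{kt}=\frac1{N-1}\sum_{i=1}^N\big(\ell_t^{(i)}-\bar\ell_t\big)s_k^{(i)}, \tag{6}
$$

where $\bar\ell_t$ is the average over particles. This is the leave-one-out construction (Kool et al., 2019; Richter et al., 2020) applied to $\mathcal L_{\rm H}$. It is a linear estimator.

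## 4. Theoretical Analysis

Our main result bounds the SNR on the test model for all objectives at once.

**Theorem 1.** *For all $N,T\ge1$ and $r>0$, every conservative black-box estimator satisfies*
$$\mu(r)^2\le2N(H_T+r^2)\,\sigma(r)^2 .$$

The noise is measured on the mean-field family, where the steps are independent. An estimator pays this price there because it must also be a gradient on nearby coupled families. Every rule for choosing the index sets $\mathcal S$ of Kim et al. (2020) from the transcript gives a black-box estimator, so no such rule can both keep an objective and exceed the bound.

The next theorem shows that the rate is attained by an estimator that is not tailored to the test model.

**Theorem 2.** *Let $N\ge2$. Then $\mathbb Eg_{\rm H}=\nabla\mathcal L_{\rm H}$ in every model where the expectations involved are finite and can be differentiated under the integral sign. On the test model, $g_{\rm H}$ is conservative and*
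$$\frac{\mu(r)^2}{\sigma(r)^2}\ge\frac{r^2}{5(r^2+2)}\,(N-1)H_T .$$

At $r=1$, the best squared SNR over all objectives thus lies between $(N-1)H_T/15$ and $2N(H_T+1)$. VIFLE is far above this range on long sequences.

**Theorem 3.** *Fix $N\ge1$ and $r_1>0$. There is $C=C(N,r_1)$ such that, along (5) with $A=K$,*
$$\|g_{\rm V}+NTb\|_2\le C\sqrt T\qquad\text{for all }T\ge1,\ |b|\le r_1,\ 0\le\eta\le4 .$$
*In particular, for fixed $N$ and $r$, the squared SNR of $g_{\rm V}$ is $\Omega(T)$, and $g_{\rm V}$ is not conservative for large $T$.*

An update that is not a gradient might still be a good ascent direction. The following theorem shows that linear estimators above the barrier lose this guarantee as well. Part (a) has exactly the threshold of Theorem 1. Part (b) assumes low noise on coupled families too, and gives a failure with a linear parameterization.

**Theorem 4.** *Let $g$ be a linear estimator.*

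*(a) Suppose that $\mu(r)>B(r)\sigma(r)$. For every sufficiently small $\eta>0$, there is a smooth norm-preserving diffeomorphism $\Phi$ of $\mathbb R^2$ with the following property. In the family $\Lambda=\eta R$, $\phi=\Phi(u)$, the ELBO equals $c_0-c_1|u|^2$ with $c_1>0$. Yet the mean dynamics $\dot u=\mathbb Eg$ has the circle $|u|=r\sqrt{1+\eta^2}$ as an attracting periodic orbit.*

*(b) In the one-parameter family $\Lambda=4K$, $\phi=(u,-u)$, the ELBO equals $c_0-c_1u^2$ with $c_1>0$. For $u>0$, put $b=(u,3u)$, $r=|b|$, and $\sigma_*=\sup_{0\le\eta\le4}\sigma^\eta(b)$ with $A=K$. If $\mu(r)>9B(r)\sigma_*$, then the mean update at $u$ is positive, so it points away from the optimum.*

By Theorem 3, VIFLE meets both hypotheses for fixed $N$, $r$ and $u$ once $T$ is large. In part (b), its mean update is $2NTu+O(\sqrt T)$ for bounded $u$.

We next turn to particle filters, as used in filtering variational objectives (Maddison et al., 2017). Under *multinomial resampling*, after each step $t$, every particle independently copies the history of particle $j$ with probability proportional to $\rho_t^{(j)}$. On the test model, this is the same as using $w_t^{(j)}$. The transcript now includes the ancestor indices, and the definitions of Section 3.2 are read under this sampling scheme.

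**Theorem 5.** *Under multinomial resampling at every step, every conservative black-box estimator satisfies*
$$\mu(r)^2\le C_r\,N^3H_NH_T\,\sigma(r)^2,$$
*where $C_r$ depends only on $r$.*

Finally, on the Gaussian test model one could avoid the barrier with a pathwise gradient. The barrier also appears in discrete models, where that option is unavailable. Define the *lattice model* by restricting the conditionals of $\xi_t$ and $a_t$, in both $p$ and $q_\phi$, to $\delta\mathbb Z^2$ and renormalizing. Let $\mu_\delta$ and $\sigma_\delta$ be its signal and noise with independent particles.

**Corollary 1.** *Let $g$ be a continuous function of the log-weights, log future likelihoods and scores, with at most polynomial growth. Suppose that its mean on the lattice model is a gradient for every $\delta$ and $\Lambda$. Then, for fixed $N,T,r$,*
$$|\mu_\delta(r)|\le B(r)\sigma_\delta(r)+o(1)\qquad\text{as }\delta\to0 .$$

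## 5. Related Works

The closest results show that particular updates are not gradients. Nota & Thomas (2020) prove this for the usual discounted policy gradient, and give an example in which it approaches the worst policy. Lee (2026) finds nonzero curl and an attracting periodic orbit for particular standardized group updates. Theorems 1 and 4 derive such behavior from the accuracy of an estimator, without using its formula. The reparameterization in Theorem 4(a) is in the spirit of the spiral example of Tsitsiklis & Van Roy (1997) for temporal-difference learning.

The existing variance lower bounds that we know of fix the quantity being estimated. Huang & Jiang (2020) give a Cramér–Rao bound for unbiased estimators of the policy gradient. Derumigny & Schmidt-Hieber (2023) bound the variance of statistical estimators whose bias for a given target is small. Lemma 1 uses the inequality of Hammersley (1950) and Chapman & Robbins (1951), and part (b) chains it along a path as in Lemma 2.3 of Derumigny & Schmidt-Hieber. The new step is to replace the target by the single requirement of zero circulation.

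For importance-weighted bounds, Rainforth et al. (2018), Liévin et al. (2020) and Daudel et al. (2026) determine how the SNR of specific estimators scales with $N$. The best rate among these is $\sqrt N$. Theorems 1 and 2 give the optimal joint dependence on $N$ and $T$ on our test model, with the objective also free.

In on-policy distillation, Fu et al. (2026) compare worst-case variance upper bounds for the token-level and sequence-level estimators. When the teacher is viewed as the posterior, the token-level estimator is the logarithmic part of (1) with $N=1$. Theorem 1 supplies a lower bound for that comparison which no choice of sequence-level objective avoids.

## 6. Conclusion

We have determined, up to a constant depending on $r$, the best SNR that a conservative black-box estimator with independent particles can achieve on a simple sequential model. Even with exact future likelihoods, its square grows only logarithmically with the sequence length. VIFLE achieves at least linear growth, and every linear estimator above the barrier can cycle. This is consistent with the pointwise surrogate identity of Kim et al. (2020), but it rules out replacing their surrogates by one objective at a comparable noise level.

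The results are worst-case statements, and they do not say that VIFLE fails on typical data. They also use the long memory in (2), so they do not cover estimators that need to be conservative only on short-memory families. We do not know the optimal dependence on $N$ in Theorem 5, or whether another resampling rule can break the barrier with a fixed number of particles.

## A. Proof of Lemma 1

Here $C$ denotes constants that depend only on $N,T,r$. We omit the particle index where possible.

**The likelihood ratio.** Put $\Delta_t=m_t-b$. Substituting (5) and $a_k=b+\Delta_k+\epsilon_k$ into (2) gives

$$
\Delta_t=\eta D_t+\frac\eta t\,A\sum_{k<t}\Delta_k,\qquad D_t=\frac1t\,A\Big(\sum_{k<t}\epsilon_k-b\Big). \tag{7}
$$

So $\Delta_t$ is a function of $\epsilon_{1:t-1}$. Let $P^\eta$ be the law of the record. Under $P^\eta$, the $\epsilon_t$ are independent standard Gaussians. Given them, the $y_t$ are independent with laws $\mathcal N(b+\Delta_t,I)$. Under $P^0$ we have $y_t-b=\xi_t$, and therefore

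$$
L_\eta=\frac{dP^\eta}{dP^0}=\exp\sum_{i,t}\Big(\Delta_t^{(i)}\cdot\xi_t^{(i)}-\tfrac12|\Delta_t^{(i)}|^2\Big). \tag{8}
$$

**Expansion in $\eta$.** Define

$$
Z=\sum_{i,t}D_t^{(i)}\cdot\xi_t^{(i)},\qquad W=1+\sum_{i,t}\big(|\epsilon_t^{(i)}|^2+|\xi_t^{(i)}|^2\big).
$$

For $|\eta|\le1$, induction in (7) gives $|\Delta_t|\le C|\eta|\sqrt W$ and $|\Delta_t-\eta D_t|\le C\eta^2\sqrt W$. Hence $|\log L_\eta|\le C|\eta|W$ and $|\log L_\eta-\eta Z|\le C\eta^2W$. Since $|e^v-1-v|\le v^2e^{|v|}$,

$$
|L_\eta-1-\eta Z|\le C\eta^2W^2e^{C|\eta|W}.
$$

Under $P^0$, the variable $W-1$ is chi-squared. For small $|\eta|$, it follows that $L_\eta\in L^4(P^0)$ and

$$
\|L_\eta-1\|_2\le|\eta|\,\|Z\|_2+C\eta^2 . \tag{9}
$$

Both choices of $A$ have operator norm one, and $\sum_tt^{-2}<2$. Thus

$$
\|Z\|_2^2=\sum_{i,t}\mathbb E|D_t^{(i)}|^2\le N\sum_{t=1}^T\frac{2(t-1)+r^2}{t^2}\le B(r)^2 .
$$

**Part (a).** By (3), $g$ is the same function of the record for every $\eta$. Hence

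$$
F^\eta(b)-F^0(b)=\mathbb E_{P^0}\big[(g-F^0(b))(L_\eta-1)\big].
$$

The Cauchy–Schwarz inequality and (9) give the claim.

**Part (b).** Each $\Delta_k$ lies in the range of $K$, and $K^2=0$. So (7) reduces to $\Delta_t=\eta D_t$. Consequently, the law of $dP^{\eta'+h}/dP^{\eta'}$ under $P^{\eta'}$ is the law of $L_h$ under $P^0$. The argument of part (a) gives, for small $h>0$,

$$
|F^{\eta'+h}(b)-F^{\eta'}(b)|\le\big(hB(r)+Ch^2\big)\,\sigma^{\eta'}(b).
$$

Sum this over $n$ steps of size $h=\eta/n$, and let $n\to\infty$. □

## B. Proof of Theorem 1

We may assume that $\sigma(r)<\infty$. Take $A=R$ and $b=r(\cos\psi,\sin\psi)$. As $\psi$ runs over $[0,2\pi]$, the point $\phi=(I-\eta R)b$ goes once around the circle of radius $r\sqrt{1+\eta^2}$. Since $R^2=-I$, its velocity is $Rb+\eta b$. The circulation of $F_{\eta R}$ around this circle, divided by $2\pi$, is therefore

$$
\mathcal C(\eta)=\big\langle F^\eta(b)\cdot(Rb+\eta b)\big\rangle_r .
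$$

By the definition of $\mu$,

$$
\big\langle F^0(b)\cdot(Rb+\eta b)\big\rangle_r=\mathcal C(0)-\eta r\mu(r).
$$

Subtract the two displays. Lemma 1(a) and $\langle\sigma_0(b)\rangle_r\le\sigma(r)$ give, for small $\eta>0$,

$$
\big|\mathcal C(\eta)-\mathcal C(0)+\eta r\mu(r)\big|\le r\sqrt{1+\eta^2}\,\big(\eta B(r)+C\eta^2\big)\,\sigma(r). \tag{10}
$$

If $g$ is conservative, then $\mathcal C(\eta)=\mathcal C(0)=0$ for small $\eta$. Dividing by $\eta r$ and letting $\eta\to0$ gives $|\mu(r)|\le B(r)\sigma(r)$. □

## C. Proof of Theorem 2

**Unbiasedness.** We have $\nabla_\phi\ell_t=-s_t$ and $\mathbb Es_k=0$. Hence

$$
\nabla_\phi\mathbb E\ell_t=\mathbb E\Big[\ell_t\sum_{k\le t}s_k\Big]-\mathbb Es_t=\sum_{k\le t}\operatorname{Cov}(\ell_t,s_k).
$$

Sample covariances are unbiased, so $\mathbb Eg_{\rm H}=\nabla\mathcal L_{\rm H}$. In the test model, the integrands are polynomials times Gaussian densities, so the differentiation is valid for every $\Lambda$.

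**Signal.** Let $\Lambda=0$ and $\phi=b$ with $|b|=r$. The steps are independent, and $y_t\sim\mathcal N(b,I)$ is independent of $\epsilon_t$. By (3), $\mathbb EC_{tt}=-b$, while $\mathbb EC_{kt}=0$ for $k<t$. Thus $\mu(r)=rH_T$.

**Noise.** The centered variable $C_{kt}-\mathbb EC_{kt}$ depends only on steps $k$ and $t$. It has mean zero when either one of these steps is integrated out. Given two distinct sets $\{k,t\}$ and $\{k',t'\}$, one contains a step that the other does not. The centered variables are therefore orthogonal.

We have $\mathbb E|y_t|^2=r^2+2$ and $\operatorname{Var}|y_t|^2=4(r^2+1)$. With $\tilde\ell_t=\ell_t-\mathbb E\ell_t$, this gives

$$
\mathbb E\tilde\ell_t^{\,2}=2r^2+3,\qquad
\mathbb E\big[\tilde\ell_t^{\,2}|\epsilon_t|^2\big]=4(r^2+2)+2(r^2+1)=6r^2+10 .
$$

For $k<t$, independence gives $\mathbb E|C_{kt}|^2=(4r^2+6)/(N-1)$.

For $k=t$, recall that the sample covariance of centered scalars $X,Y$ with covariance $c$ has variance

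$$
\frac{\mathbb E[X^2Y^2]-c^2}{N}+\frac{\mathbb EX^2\,\mathbb EY^2+c^2}{N(N-1)} .
$$

Summing over the two coordinates gives

$$
\mathbb E|C_{tt}+b|^2=\frac{5r^2+10}{N}+\frac{5r^2+6}{N(N-1)}\le\frac{5(r^2+2)}{N-1}.
$$

This bound also covers the terms with $k<t$. There are $t$ terms for each $t$, so

$$
\sigma(r)^2\le\frac{5(r^2+2)}{N-1}\sum_{t=1}^T\frac t{t^2}=\frac{5(r^2+2)H_T}{N-1}.
$$

Together with $\mu(r)=rH_T$, this proves the theorem. □

Replacing the factors $1/t$ in (6) by one gives the leave-one-out estimator of the ELBO. The same computation then gives $\mu(r)=rT$ and $\sigma(r)^2=\Theta(T^2/N)$, which is the first row of the table in Section 1.

## D. Proof of Theorem 3

Here constants depend only on $N$, $r_1$ and the order of the norm.

**Comparison with independent steps.** We have $y_t=b+\xi_t+\Delta_t$, where $\Delta_t=\eta D_t$ is Gaussian and $\|\Delta_t\|_p\le Ct^{-1/2}$. Define

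$$
\ell_t^\circ=-(b+\xi_t)\cdot\epsilon_t-\tfrac12|b+\xi_t|^2 .
$$

Then $\ell_t-\ell_t^\circ=-\Delta_t\cdot(b+\xi_t+\epsilon_t)-\frac12|\Delta_t|^2$, so $\|\ell_t-\ell_t^\circ\|_p\le Ct^{-1/2}$.

The pairs $(\ell_t^\circ,\epsilon_t)$ are i.i.d. and have all moments. They satisfy $\mathbb E[\ell_t^\circ\epsilon_t]=-b$ and $\mathbb E\ell_t^\circ=-\kappa$, where $\kappa=1+|b|^2/2\ge1$. Minkowski's inequality and the standard moment bound for i.i.d. sums give

$$
\Big\|\sum_{t=1}^T\ell_t\epsilon_t+Tb\Big\|_2\le C\sqrt T,\qquad
\max_{0\le t\le T}\|\log M_t+\kappa t\|_8\le C\sqrt T. \tag{11}
$$

It remains to show that $g_{\rm V}$ is within $C\sqrt T$ of $\sum_{i,t}\ell_t^{(i)}\epsilon_t^{(i)}$ in $L^2$.

**The second term of (1).** Its coefficient has absolute value at most one and does not depend on $t$. Its contribution has norm at most $\sum_i\|\sum_t\epsilon_t^{(i)}\|_2=N\sqrt{2T}$.

**The logarithmic term.** Fix a particle $i$. The logarithm in (1) equals $\ell_t+d_t$, where

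$$
d_t=\log(1+S/M_t)-\log(1+S/M_{t-1}).
$$

For $N=1$, we have $d_t=0$. Otherwise put $U_t=\min(1,S/M_t)$. The derivative of $v\mapsto\log(1+e^v)$ is increasing and at most $\min(1,e^v)$. By the mean value theorem,

$$
|d_t|\le|\ell_t|\,(U_t+U_{t-1}).
$$

Let $n=T-t\ge1$ and $j\ne i$. By (11), $\log(M_T^{(j)}/M_t^{(i)})=-\kappa n+X$ with $\|X\|_8\le C\sqrt T$. Markov's inequality gives

$$
\mathbb E\min\big(1,M_T^{(j)}/M_t^{(i)}\big)^4\le e^{-2\kappa n}+\Pr(X>\kappa n/2)\le CT^4/n^8 .
$$

Since $U_t\le\sum_{j\ne i}\min(1,M_T^{(j)}/M_t^{(i)})$, we obtain $\|U_t\|_4\le\min(1,CT/n^2)$. Also $U_T\le1$. Hence $\sum_{t=0}^T\|U_t\|_4\le C\sqrt T$, and Hölder's inequality gives

$$
\Big\|\sum_td_t\epsilon_t\Big\|_2\le\sum_t\|\ell_t\epsilon_t\|_4\,\|U_t+U_{t-1}\|_4\le C\sqrt T .
$$

This proves the stated bound. At $\eta=0$, it gives $\mu(r)\ge NTr-C\sqrt T$ and $\sigma(r)\le C\sqrt T$. For large $T$, these values violate the inequality of Theorem 1, so $g_{\rm V}$ is not conservative. □

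## E. Proof of Theorem 4

For fixed $\Lambda$, the record is a nondegenerate Gaussian vector. Its mean is linear in $\phi$, and its covariance does not depend on $\phi$. By (3),

$$
\mathcal L_{\rm ELBO}=c_0-\tfrac12\sum_t|\mathbb Em_t|^2,\qquad\mathbb Em_1=\phi . \tag{12}
$$

### E.1. Part (a)

For $\Lambda=\eta R$, each $\mathbb Em_t$ is a polynomial in $R$ applied to $\phi$, so it is a scaled rotation of $\phi$. Hence (12) has the form $c_0-c_1|\phi|^2$ with $c_1>0$. A norm-preserving $\Phi$ keeps this form.

**Smoothness and symmetry.** The hypothesis gives $g\in L^2(P^0)$ for $|b|=r$. Appendix A gives $L_\eta\in L^4(P^0)$ for small $\eta$, so $g\in L^{3/2}(P^\eta)$ by Hölder's inequality. Changing $\phi$ only shifts the mean of the Gaussian record. The likelihood ratios of these shifts, and their derivatives, have all moments, locally uniformly in $\phi$. So $F_{\eta R}$ is finite and smooth on $\mathbb R^2$.

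Every rotation $Q$ commutes with $R$. The symmetry argument for (4) therefore gives $F_{\eta R}(Q\phi)=QF_{\eta R}(\phi)$. In polar coordinates $(\varrho,\psi)$, this means that

$$
F_{\eta R}\cdot d\phi=\alpha(\varrho)\,d\varrho+\omega(\varrho)\,d\psi
$$

for smooth functions $\alpha,\omega$ on $(0,\infty)$.

**Nonzero circulation.** Put $\varrho_0=r\sqrt{1+\eta^2}$, so that $\omega(\varrho_0)=\mathcal C(\eta)$. By (4), $\mathcal C(0)=0$. Inequality (10) did not use that $g$ is conservative. Together with $\mu(r)>B(r)\sigma(r)$, it gives $\omega(\varrho_0)<0$ for all small $\eta>0$.

**The reparameterization.** Choose a smooth function $\chi$ that vanishes near zero and satisfies

$$
\chi'(\varrho)=\frac{\varrho_0-\varrho-\alpha(\varrho)}{\omega(\varrho)}\qquad\text{near }\varrho_0 .
$$

Let $\Phi$ rotate $u$ by the angle $\chi(|u|)$. This is a smooth norm-preserving diffeomorphism.

Reparameterizing leaves the weights unchanged and multiplies every score by $D\Phi^\top$. Since $g$ is linear, its mean becomes $D\Phi^\top F_{\eta R}(\Phi(u))$. In polar coordinates for $u$, the corresponding one-form is $(\alpha+\omega\chi')\,d\varrho+\omega\,d\psi$. Near $\varrho_0$, the mean dynamics is therefore

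$$
\dot\varrho=\varrho_0-\varrho,\qquad\dot\psi=\omega(\varrho)/\varrho^2\ne0 .
$$

So the circle $\varrho=\varrho_0$ is an attracting periodic orbit. □

### E.2. Part (b)

The form of the ELBO follows from (12). Put $v=(1,-1)$. We have $(I-4K)b=uv$, so the family at $u$ is the point $\eta=4$ of the path (5). Since $g$ is linear, the mean update of $u$ is $v\cdot F^4(b)$.

By (4), $v\cdot F^0(b)=2\mu(r)/\sqrt{10}$. Lemma 1(b) then gives

$$
v\cdot F^4(b)\ge\frac{2\mu(r)}{\sqrt{10}}-4\sqrt2\,B(r)\sigma_*>0,
$$

because $18/\sqrt{10}>4\sqrt2$. □

## F. Proof of Theorem 5

Resampling changes the mean of the ancestors of a particle. We first compute this mean, and then adapt the path (5) to it.

**The selected particle.** Let $\Lambda=0$ and $\phi=b$ with $|b|=r$. Let $z^*=(\xi^*,a^*)$ be the current state of the particle chosen by one resampling draw. By orthogonal symmetry, $\mathbb Ea^*=\beta b$ for a scalar $\beta=\beta(N,r)$. The variables $|\epsilon^{(j)}|^2/2$ are independent standard exponentials, so

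$$
\mathbb E|a^*-\beta b|^2\le\mathbb E|a^*-b|^2\le\mathbb E\max_j|\epsilon^{(j)}|^2=2H_N . \tag{13}
$$

We claim that $\beta\ge c_r/N$ for some $c_r>0$. Let $\nu$ be the one-step posterior density, and let $\rho(z)=\nu(z)/q_b(z)$. The density of $z^*$ is $\nu(z)h(\rho(z))$, where

$$
h(\rho)=N\,\mathbb E\frac1{\rho+Y}
$$

and $Y$ is the sum of the ratios of the other $N-1$ particles. In particular, $\mathbb EY=N-1$.

The density $\nu$ is even, and $\rho':=\rho(-z)=\rho(z)e^{2a\cdot b}$. Pairing $z$ with $-z$ gives

$$
\beta r^2=\mathbb E_\nu\big[\mathbf 1\{a\cdot b>0\}\,(a\cdot b)\,\big(h(\rho)-h(\rho')\big)\big].
$$

On this event, $\rho'>\rho$. The function $Y\mapsto1/((\rho+Y)(\rho'+Y))$ is convex, so Jensen's inequality gives

$$
h(\rho)-h(\rho')\ge\frac{N(\rho'-\rho)}{(\rho+N-1)(\rho'+N-1)}\ge\frac1N\cdot\frac{\rho'-\rho}{(1+\rho)(1+\rho')} .
$$

The last fraction is positive and does not depend on $N$. This proves the claim.

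**The ancestral line.** Group the Gaussian draws and the ancestor choices of each step into a block. At $\Lambda=0$, these blocks are i.i.d. Fix a particle at step $t$. Its ancestor at step $k<t$ is chosen by one of the $N$ resampling draws of block $k$, and the later blocks determine which draw this is. All $N$ draws have the same law. Hence the states along the ancestral line are independent copies of $z^*$.

**The modified path.** Take $\Lambda=\eta R$ and $\phi=(I-\eta\beta R)b$. The recursion in (7) holds with sums along the ancestral line and with

$$
D_t=\frac1t\,R\Big(\sum_{k<t}(b+\epsilon_k-\beta b)-\beta b\Big).
$$

Add the ancestor indices to the record. The resampling probabilities are functions of $(\epsilon,y)$ that do not depend on $\eta$, so they cancel in the likelihood ratio. Thus (8) still holds. Under $P^0$, the arrays $\epsilon$ and $\xi$ are still standard Gaussian, so the proof of (9) is unchanged.

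Each $D_t^{(i)}$ is determined by earlier blocks, so the terms of $Z$ are orthogonal. By (13) and independence along the ancestral line,

$$
\|Z\|_2^2\le N\sum_{t=1}^T\frac{2H_N(t-1)+\beta^2r^2}{t^2}\le2N\big(H_NH_T+\beta^2r^2\big).
$$

Now repeat Appendix B, where the velocity becomes $Rb+\eta\beta b$. We obtain $\beta|\mu(r)|\le\sqrt{2N(H_NH_T+\beta^2r^2)}\,\sigma(r)$. Since $\beta\ge c_r/N$,

$$
\mu(r)^2\le2N\big(N^2H_NH_T/c_r^2+r^2\big)\,\sigma(r)^2\le C_rN^3H_NH_T\,\sigma(r)^2 .\qquad\square
$$

## G. Proof of Corollary 1

The normalizers of the lattice conditionals have the form

$$
Z_\delta(m)=\delta^2\sum_{a\in\delta\mathbb Z^2}\mathcal N(a;m,vI),\qquad v\in\{1,2\}.
$$

By Poisson summation, $Z_\delta\to1$ and $\nabla Z_\delta\to0$ uniformly in $m$. So at every lattice trajectory, the log-weights and scores differ from their Gaussian formulas (3) by a uniform $o(1)$. The future likelihoods are deterministic and converge to $(8\pi)^{t-T}$.

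Up to these errors and a uniform factor $1+o(1)$, the lattice expectations of $g$ and $|g|^2$ are Riemann sums for the Gaussian expectations. Polynomial growth and Gaussian tails make the contribution from outside a large ball uniformly small. Inside the ball, $g$ is uniformly continuous. Both expectations therefore converge for each $\Lambda$, uniformly on compact sets of $\phi$.

It follows that $\mu_\delta(r)\to\mu(r)$ and $\sigma_\delta(r)\to\sigma(r)$. The lattice circulations vanish, so their limits $\mathcal C(\eta)$ vanish too. Appendix B uses conservativeness only through this fact, and it gives $|\mu(r)|\le B(r)\sigma(r)$. The corollary follows. □
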